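# A NECESSARY AND SUFFICIENT DESIGN CONDITION FOR POSTERIOR CONSISTENCY UNDER GAUSSIAN PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

A posterior distribution for a regression function can fit the truth at the design points and still be wrong between them. Choi and Schervish proved almost sure $L^1$ consistency for smooth Gaussian process priors on an interval when all spacings of the design are $O(1/n)$, and left open what the weakest design condition is. We find it, in every dimension, for every degree of prior smoothness and for every $L^p$ norm. Apart from designs that collapse onto finitely many points, all priors of a given smoothness are consistent on their supports if and only if the design satisfies an explicit inequality for families of disjoint cubes. If the inequality fails, the posterior of a generic prior escapes to infinity along a subsequence. The results cover normal and Laplace likelihoods with unknown scale and misspecified errors, and extend to priors with hyperparameters. In the setting of Choi and Schervish, an equally replicated grid needs only order $n^{1/4}$ sites and a gap may have length of order $n^{-1/6}$. Neither order can be improved.

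*AMS subject classifications.* Primary 62G20, 62G08; secondary 60G15, 62K99.

*Key words and phrases.* Almost sure consistency, Baire category, fixed design, hierarchical prior, sampling inequality.

**1. Introduction.** This paper determines the designs under which smoothness of a Gaussian process prior guarantees posterior consistency in an integrated norm.

Our starting point is Theorem 2 of Choi and Schervish (2004). It gives almost sure consistency for a regression function in $L^1[0,1]$, jointly with the error scale. It assumes a covariance function with four derivatives, a continuously differentiable truth, correctly specified normal or Laplace errors, and spacings of order at most $1/n$ (their Assumption NRD). The authors remark that the last assumption may be too strong, and leave the weakest possible condition open. They also raise the problems of several covariates, unknown covariance parameters and misspecified errors.

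Later work has supplied sufficient conditions and rates. Choi and Schervish (2007) and Chatterjee and Bhattacharya (2018) allow several covariates, with fixed designs that fill the domain evenly. Ghosal and Roy (2006) use a weaker spacing condition in binary regression, where the regression function is bounded. Van der Vaart and van Zanten (2008a, 2011) obtain rates for arbitrary fixed designs, but in the empirical norm. Rates in integrated norms are known for independent random covariates (van der Vaart and van Zanten, 2011; Pati, Bhattacharya and Cheng, 2015; Rosa, 2025). They are also known for posterior means with Sobolev-type kernels and space-filling designs (Wynne, Briol and Girolami, 2021; Wang and Jing, 2022). Koepernik and Pfaff (2021) allow very general designs, for truths that differ from the prior mean by an element of the reproducing kernel Hilbert space. We know of no earlier design condition that is both necessary and sufficient for consistency on the whole support of the prior.

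Our condition is easiest to state for normal errors in the original setting. Let $N_n(I)$ count the design points in an interval $I$ of length $\ell_I$. We require a constant $C$ such that, for all $n$ and all finite families of disjoint open intervals,

$$\sqrt n\sum_I\ell_I^3\le C\Big\{1+\Big(\sum_I\ell_I^4N_n(I)\Big)^{1/2}\Big\}.$$

For Laplace errors the right side becomes $C\{1+n^{-1/2}\sum_I\ell_I^2N_n(I)\}$. The two conditions are different, so the admissible designs depend on the likelihood. The general result also identifies the smoothness needed under Assumption NRD itself. It is enough that the variance of $\eta(x)-\eta(x')$ be $O(|x-x'|)$, as for Brownian motion, and no smaller exponent suffices.

Several of our tools are borrowed. The argument in the empirical norm follows the prior mass and sieve method of Schwartz (1965) and Barron, Schervish and Wasserman (1999); see Kleijn and van der Vaart (2006) for misspecified models. The Gaussian sieve is that of van der Vaart and van Zanten (2008a). Sampling inequalities are standard in scattered data approximation (Narcowich, Ward and Wendland, 2005; Wendland and Rieger, 2005), where Krieg and Sonnleitner (2024) characterize good point sets for noiseless recovery geometrically. The local scale in the proof of Lemma 1 is of the kind used by Fefferman and Phong (1978). Category arguments for inconsistency go back to Freedman (1965).

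Section 2 gives the model and Section 3 the design condition. Section 4 states a general theorem in the empirical norm. The main results are in Section 5, followed by examples in Section 6 and a discussion in Section 7. Proofs are in the appendix.

**2. The model.** Let $T=[0,1]^d$. At stage $n$ we observe

$$Y_{ni}=\eta_0(x_{ni})+e_i,\qquad i=1,\dots,n,$$

where $\eta_0\in C(T)$ and the $e_i$ are independent and identically distributed. Write $\mathcal D_n$ for the data. The design points $x_{ni}\in T$ are nonrandom unless we say otherwise, and they may or may not depend on $n$.

Our positive results also allow *predictable* designs. This means that, for some filtration, $x_{ni}$ is $\mathcal F_{i-1}$-measurable, while $e_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Random covariates and sequentially chosen covariates are examples.

Fix $q\in[1,\infty)$. The posterior is computed from a prior $\Pi$ for $\eta$ on $C(T)$, an independent prior $\nu$ for $\sigma>0$, and the likelihood

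$$L_n(\eta,\sigma)=\sigma^{-n}\exp\Big\{-\frac1{q\sigma^q}\sum_{i=1}^n|Y_{ni}-\eta(x_{ni})|^q\Big\}.$$

The normal likelihood has $q=2$ and the Laplace likelihood has $q=1$. The following assumption is in force throughout.

*Assumption E.* The function $G(t)=\mathrm E|e_1-t|^q$ is finite and is minimized only at $t=0$. The number $\sigma_0=G(0)^{1/q}$ is positive and lies in the support of $\nu$. Either $e_1$ has a bounded density, or the support of $\nu$ is bounded away from zero.

Thus the errors need not follow the working likelihood. The last part of the assumption and successive conditioning give a constant $K$ such that

$$\mathrm E\,L_n(\eta,\sigma)\le K^n\quad\text{for all }\eta\text{ and }\nu\text{-almost all }\sigma.\tag{1}$$

In particular, the posterior is almost surely well defined.

Write $\alpha>0$ as $m+\beta$, with $m$ an integer and $0<\beta\le1$. Let $C^\alpha$ be the space of functions on $T$ whose derivatives of order $m$ are $\beta$-Hölder. Its norm is

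$$\|h\|_{C^\alpha}=\max_{|k|\le m}\|\partial^kh\|_\infty+\max_{|k|=m}\ \sup_{x\ne x'}\frac{|\partial^kh(x)-\partial^kh(x')|}{|x-x'|^\beta}.$$

*Assumption P($\alpha$).* The prior $\Pi$ is a Gaussian measure on $C(T)$, with mean $\mu$, whose reproducing kernel Hilbert space $\mathbb H$ is contained in $C^\alpha$.

The inclusion is bounded by the closed graph theorem. The assumption expresses smoothness in mean square. For $\alpha\le1$ it says that $\mathrm{Var}\{\eta(x)-\eta(x')\}\le C|x-x'|^{2\alpha}$. Assumption P of Choi and Schervish (2004) implies P(2), by the increment bound in their Section 6.

We consider truths in the support of $\Pi$ in $C(T)$. This is the property asserted in their Lemma 3. It has to be assumed, since smoothness alone does not exclude a prior concentrated at its mean.

**3. Norms and the design condition.** Let $\|\cdot\|_p$, $1\le p\le\infty$, be the Lebesgue norm on $T$. Let $Q_n$ be the empirical distribution of the design, and write $|h|_n=(\int|h|^q\,dQ_n)^{1/q}$. We use the same notation for vectors of length $n$. Put

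$$W_\epsilon=\{(\eta,\sigma):\|\eta-\eta_0\|_p<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\}.$$

The posterior is *consistent*, almost surely or in probability, if $\Pi(W_\epsilon^C\mid\mathcal D_n)\to0$ in that sense for every $\epsilon>0$. Sets $B_n$ are *negligible* if

$$\limsup_n n^{-1}\log\Pi(B_n\mid\mathcal D_n)<0\quad\text{almost surely}.$$

The posterior is *exponentially consistent* if every $W_\epsilon^C$ is negligible.

A cube will always be open, contained in $T$, and parallel to the axes. Its side length is $\ell_I$. For a finite family $\mathcal I$ of disjoint cubes, define $\omega_{\mathcal I}=\sum_{I\in\mathcal I}\ell_I^\alpha1_I$. For $\kappa\ge1/2$, put

$$\Delta_n=\sup_{\mathcal I}\frac{\|\omega_{\mathcal I}\|_p}{|\omega_{\mathcal I}|_n+n^{-\kappa}}.$$

Each $\Delta_n$ is at most $n^\kappa$.

*Assumption D($\kappa$).* The sequence $\Delta_n$ is bounded. For $p<\infty$ this says that, uniformly in $n$ and $\mathcal I$,

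$$\Big(\sum_{I\in\mathcal I}\ell_I^{\alpha p+d}\Big)^{1/p}\le C\Big\{\Big(\sum_{I\in\mathcal I}\ell_I^{\alpha q}Q_n(I)\Big)^{1/q}+n^{-\kappa}\Big\}.$$

Gaussian priors correspond to $\kappa=1/2$. Larger values arise with hyperparameters. The condition only counts points in cubes, yet it is equivalent to an inequality for all smooth functions, including those that change sign.

LEMMA 1. *Let $\Lambda_n$ be the smallest constant such that*

$$\|h\|_p\le\Lambda_n\big(|h|_n+n^{-\kappa}\|h\|_{C^\alpha}\big)\quad\text{for all }h\in C^\alpha.\tag{2}$$

*Then $c\Delta_n\le\Lambda_n\le C\Delta_n$, with positive constants depending only on $\alpha,d,p$. The lower bound remains true if (2) is required only for $h\in C^\infty$.*

**4. A consistency theorem in the empirical norm.** The next theorem holds for any predictable design. It allows the prior to change with $n$, which we need in the proof of necessity. The index $n$ may be restricted to a subsequence.

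THEOREM 1. *Let $\Pi_n$ be nonrandom priors on $C(T)$ satisfying the following conditions.*

(A1) *For every $\delta>0$, $n^{-1}\log\Pi_n(|\eta-\eta_0|_n<\delta)\to0$ almost surely.*

(A2) *For all $\delta,M>0$ there are nonrandom Borel sets $\Theta_n$ and nonrandom finite sets $\mathcal G_n$ in $C(T)$ with three properties: $\Pi_n(\Theta_n^C)\le e^{-Mn}$ for large $n$; $\log\#\mathcal G_n=o(n)$; and each $\eta\in\Theta_n$ with $|\eta-\eta_0|_n\le4\sigma_0$ is within $\delta$ of $\mathcal G_n$ in $|\cdot|_n$.*

*Then:*

(a) *For every $\epsilon>0$, the sets $\{|\eta-\eta_0|_n\ge\epsilon\}\cup\{|\sigma/\sigma_0-1|\ge\epsilon\}$ are negligible.*

(b) *Nonrandom sets $B_n\subset C(T)$ are negligible if $\Pi_n(B_n)\le e^{-cn}$ for some $c>0$ and all large $n$.*

(c) *If (A1) also holds for the restrictions of $\Pi_n$ to a set $B$, then $n^{-1}\log\Pi_n(B\mid\mathcal D_n)\to0$ almost surely.*

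**5. Consistency in integrated norms.** Fix $d,\alpha,p,q$, the error distribution and $\nu$. Call a design *nondegenerate* if no weak limit point of $(Q_n)$ has finite support. This excludes only designs that, along a subsequence, put all but $o(n)$ observations in shrinking neighborhoods of finitely many points.

THEOREM 2. *For every nonrandom design, (i) and (ii) below are equivalent. For a nondegenerate design, all four statements are equivalent.*

(i) *Assumption D(1/2) holds.*

(ii) *For every prior satisfying P($\alpha$) and every $\eta_0$ in its support, the posterior is exponentially consistent.*

(iii) *For every such prior and truth, the posterior is almost surely consistent.*

(iv) *For every such prior and truth, the posterior is consistent in probability.*

*For a predictable design, the conclusion of (ii) holds almost surely on the event that D(1/2) is satisfied.*

When the condition fails, inconsistency is typical. Let $\mathcal U_\alpha$ be the closure, in the Hölder space $C^\alpha(T,\ell^2)$, of the maps $u=(u_1,\dots,u_J,0,0,\dots)$ with $J<\infty$ and $u_j\in C^\infty$. For $u\in\mathcal U_\alpha$ and independent standard normal variables $\xi_j$, put

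$$X_u=\sum_j\xi_ju_j .$$

The law of $\mu+X_u$ satisfies P($\alpha$). For integer $\alpha$, the space $\mathcal U_\alpha$ consists of all $\alpha$ times continuously differentiable maps into $\ell^2$. In particular, for $d=1$ and $\alpha=2$ the covariance has a continuous derivative $\partial_x^2\partial_{x'}^2R$, which is the fourth derivative that Choi and Schervish use. A property is *generic* if it holds on a dense $G_\delta$ subset of the Banach space $\mathcal U_\alpha$.

THEOREM 3. *Suppose that a nonrandom, nondegenerate design violates D(1/2). There is an infinite closed set $Z\subset T$ with the following property. Let $\mu,\eta_0\in C(T)$ differ at some point of $Z$. Then, for generic $u\in\mathcal U_\alpha$, the law $\Pi$ of $\mu+X_u$ has support $C(T)$, and there are nonrandom integers $n_k\to\infty$ with*

$$\Pi(\|\eta-\eta_0\|_p\le k\mid\mathcal D_{n_k})\to0\quad\text{almost surely}.\tag{3}$$

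One can always take $\mu=0$ and $\eta_0\equiv1$, with correctly specified errors. Thus no smoothness assumption on the truth can substitute for D(1/2).

We next allow unknown covariance parameters.

*Assumption H($\alpha,s$).* Given a hyperparameter $\vartheta$, the function $\eta$ is Gaussian on $C(T)$ with a fixed mean $\mu$ and a space $\mathbb H_\vartheta\subset C^\alpha$. There is a measurable $N(\vartheta)$ with $\|h\|_{C^\alpha}\le N(\vartheta)\|h\|_{\mathbb H_\vartheta}$, and $\Pr\{N(\vartheta)>a\}\le\exp(-ca^s)$ for some $c>0$ and all large $a$. Here $0<s\le\infty$, and $s=\infty$ means that $N$ is bounded.

THEOREM 4. *Let $\kappa=1/2+1/s$.*

(a) *Suppose that $\alpha>\kappa d$, the prior satisfies H($\alpha,s$), and $\eta_0$ is in its support. Then D($\kappa$) implies exponential consistency. For a predictable design this holds almost surely on the event that D($\kappa$) is satisfied.*

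(b) *Let $s<\infty$. Let $A>0$ be independent of $(\xi_j)$, with a density that is at least $\exp(-Ca^s)$ for large $a$. If a nonrandom, nondegenerate design violates D($\kappa$), then the conclusion of Theorem 3 holds for the law of $\mu+AX_u$.*

If $A$ has density proportional to $\exp(-a^s)$, the prior in (b) satisfies H($\alpha,s$). Hence, for $\alpha>\kappa d$ and nondegenerate designs, D($\kappa$) is necessary and sufficient for this class of hierarchical priors.

**6. Examples of designs.**

6.1. *Limits that no design can overcome.* Assumption D($\kappa$) forces $p\le q$ and $\alpha\ge\kappa d$. To see this, divide $T$ into $k^d$ equal cubes. One of them has $Q_n(I)\le k^{-d}$. Using that cube and letting $n\to\infty$ gives $k^{-d/p}\le Ck^{-d/q}$ for all $k$, so $p\le q$. If instead $k=\lceil(2n)^{1/d}\rceil$, at least half of the cubes are empty. Using these gives $k^{-\alpha}\le Cn^{-\kappa}$, so $\alpha\ge\kappa d$.

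Thus $L^2$ is the strongest $L^p$ norm available for the normal likelihood, and $L^1$ is the strongest for the Laplace likelihood. Theorem 4(b) has a further consequence. Inverse gamma, half-Cauchy and lognormal amplitudes satisfy its hypothesis for every $s>0$. With such an amplitude, a generic $u\in\mathcal U_\alpha$ gives an inconsistent posterior, whatever $\alpha$ and the nondegenerate design may be.

In the remaining examples, $p\le q$.

6.2. *Evenly spread and replicated designs.* Assumption D($\kappa$) holds if

$$Q_n(I)\ge c\,\ell_I^d\quad\text{for every cube with }\ell_I\ge Cn^{-\kappa/\alpha}.\tag{4}$$

Indeed, the smaller cubes contribute $O(n^{-\kappa})$ to $\|\omega_{\mathcal I}\|_\infty$, and the larger ones contribute at most $c^{-1/q}|\omega_{\mathcal I}|_n$ to $\|\omega_{\mathcal I}\|_q$.

Assumption NRD, with the two end gaps counted as spacings, gives (4) when $\alpha\ge\kappa$. Under NRD, therefore, all priors satisfying P($\alpha$) are consistent exactly when $\alpha\ge1/2$. All priors satisfying H($2,s$) are consistent when $s>2/3$, and some are inconsistent when $s<2/3$.

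Now divide the observations as evenly as possible among the centers of $k_n^d\le n$ equal cubes. Then D($\kappa$) holds if and only if $k_n\ge cn^{\kappa/\alpha}$ for some $c>0$. Sufficiency follows from (4), and necessity from the empty cubes of side $1/(2k_n)$. For $d=1$, $\alpha=2$ and $\kappa=1/2$, this is order $n^{1/4}$ sites.

6.3. *A design with a gap.* Let $d=1$ and $\alpha\ge\kappa$, and space the points equally on $[g_n,1]$, where $g_n\le1/2$. Then D($\kappa$) holds if and only if $g_n^{\alpha+1/p}=O(n^{-\kappa})$. The interval $(0,g_n)$ shows necessity. For sufficiency, intervals with at least half their length outside the gap are treated as in (4). The others lie in $(0,2g_n)$ and contribute at most $(2g_n)^{\alpha+1/p}$. For $\alpha=2$, $p=1$ and $\kappa=1/2$, the threshold is $n^{-1/6}$.

6.4. *Designs that thin out.* Let $d=p=1$, $\alpha\ge1$, $\kappa=1/2$, and $x_{ni}=(i/n)^{1/(1+\gamma)}$ with $\gamma>0$. For the normal likelihood, D(1/2) holds exactly when $\gamma<1$. For the Laplace likelihood it never holds.

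To verify this, put $x_{n0}=0$ and $s_i=x_{ni}-x_{n,i-1}$. If $\gamma<1$, the derivative of $t^{1/(1+\gamma)}$ is square integrable, so $\sum s_i^2=O(1/n)$. For $q=2$, inequality (2) with a bounded constant then follows from Cauchy–Schwarz and

$$\|h\|_1\le\sum_is_i|h(x_{ni})|+\|h\|_{C^\alpha}\max_is_i.$$

Conversely, bounded $\Lambda_n$ implies $\|h\|_1\le C(\int|h|^qx^\gamma dx)^{1/q}$ for smooth $h$. For $q=2$ and $\gamma\ge1$, this fails with $h(x)=(x+t)^{-\gamma}$ as $t\downarrow0$. For $q=1$, it fails with bumps supported near zero.

6.5. *Random covariates.* The method also removes the uniform bound on the regression functions from Theorem 5 of Choi and Schervish (2004).

COROLLARY 1. *Let $d=1$. Suppose that the covariates are independent draws from an arbitrary distribution $Q$, independent of the errors. If P(1) holds and $\eta_0$ is in the support of the prior, the posterior is exponentially consistent with the $L^1(Q)$ norm in place of $\|\cdot\|_p$.*

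**7. Discussion.** The characterization rests on one observation. At a cost of $e^{-o(n)}$ in prior mass, a Gaussian posterior can use functions of Hölder norm $o(\sqrt n)$. Suppose such a function is large in $L^p$ but nearly invisible on the design. A prior can tie it to a component needed to fit the data, and the posterior then acquires both. Assumption D(1/2) says that no such function exists.

Our necessity results concern classes of priors. A particular prior may be consistent when the condition fails, although Theorem 3 shows that arbitrarily small perturbations in $\mathcal U_\alpha$ destroy this property. Two cases are not settled. For degenerate designs we characterize only exponential consistency. For hierarchical priors we have not proved sufficiency at the boundary $\alpha=\kappa d$, though Theorem 2 includes this boundary for Gaussian priors. We have not studied rates.

## APPENDIX

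**A.1. Overview of proofs.** Sections A.2 and A.3 prove Theorem 1 and Lemma 1. Section A.4 constructs sieves, and Section A.5 derives the positive results. Section A.6 proves generic inconsistency, and Section A.7 completes Theorem 2. The constants $c,C$ may change from line to line.

**A.2. Proof of Theorem 1.** Put $\psi(r,\sigma)=\log\sigma+r^q/(q\sigma^q)$ and $\psi_0=\psi(\sigma_0,\sigma_0)$. Then

$$L_n(\eta,\sigma)=\exp\{-n\psi(|Y-\eta|_n,\sigma)\}.$$

The function $\psi$ increases in $r$. For fixed $r>0$, it decreases in $\sigma$ to its minimum $\log r+1/q$ at $\sigma=r$ and then increases.

*The denominator.* By the strong law, $|e|_n\to\sigma_0$. Integrate over $\{|\eta-\eta_0|_n<\delta,\ |\sigma-\sigma_0|<\delta\}$, use (A1), and let $\delta\downarrow0$. This gives

$$\liminf_n\frac1n\log\int L_n\,d\Pi_n\,d\nu\ge-\psi_0\quad\text{almost surely}.\tag{5}$$

*Outside the sieve.* Fix $\delta\in(0,1)$ and apply (A2) with $M=|\log K|+|\psi_0|+2$. By (1), Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

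$$\int_{\Theta_n^C\times(0,\infty)}L_n\,d\Pi_n\,d\nu\le e^{-n(\psi_0+1)}.\tag{6}$$

*Inside the sieve.* For a given $\eta$, put $t_i=(\eta-\eta_0)(x_{ni})$ and $r_n(\eta)=\{n^{-1}\sum_iG(t_i)\}^{1/q}$. We claim that, almost surely for large $n$,

$$|Y-\eta|_n\ge\min\{2\sigma_0,\ (1-\delta)r_n(\eta)-5\delta\}\quad\text{for all }\eta\in\Theta_n.\tag{7}$$

Choose $b$ so that $\tilde e_i=e_i1\{|e_i|\le b\}$ satisfies $\mathrm E|e_1-\tilde e_1|^q<\delta^q$. Define $\tilde G$ and $\tilde r_n$ from these truncated errors. Choose $t^*$ so that $|t|-b\ge(1-\delta)(|t|+b)$ when $|t|\ge t^*$. For such $t$ we always have $|\tilde e_i-t|^q\ge(1-\delta)^q\tilde G(t)$.

For fixed $\eta$, the variables

$$\{|\tilde e_i-t_i|^q-\tilde G(t_i)\}\,1\{|t_i|<t^*\}$$

are martingale differences bounded by $(b+t^*)^q$. Azuma's inequality therefore gives

$$|\tilde e-t|_n^q\ge(1-\delta)^q\tilde r_n(\eta)^q-\delta^q$$

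with probability at least $1-e^{-cn}$, where $c>0$ does not depend on $\eta$. This inequality implies $|\tilde e-t|_n\ge(1-\delta)\tilde r_n(\eta)-\delta$. Since $\log\#\mathcal G_n=o(n)$, it holds simultaneously on $\mathcal G_n$ for large $n$, almost surely.

By Minkowski's inequality and the strong law, removing the truncation eventually changes each side by at most $\delta$. So does moving $\eta$ by at most $\delta$ in $|\cdot|_n$. This proves (7) when $|\eta-\eta_0|_n\le4\sigma_0$. Otherwise $|Y-\eta|_n\ge4\sigma_0-|e|_n\ge2\sigma_0$ for large $n$.

*Conclusion.* Take $\epsilon<1$. The function $G$ is continuous, exceeds $\sigma_0^q$ away from zero, and satisfies $G(t)/|t|^q\to1$ as $|t|\to\infty$. Hence, for some $c>0$,

$$G(t)\ge\sigma_0^q+c\{|t|^q-(\epsilon/2)^q\}\quad\text{for all }t.$$

On $\{|\eta-\eta_0|_n\ge\epsilon\}$, the quantity $r_n(\eta)$ thus exceeds $\sigma_0$ by a positive amount that does not depend on $n$ or $\delta$. For small $\delta$, (7) gives $\psi\ge\psi_0+c'$ on this part of $\Theta_n$, with $c'>0$.

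For every $\eta$ we have $r_n(\eta)\ge\sigma_0$. Put $r_\delta=(1-\delta)\sigma_0-5\delta$. If $\delta$ is small, $\eta\in\Theta_n$ and $|\sigma/\sigma_0-1|\ge\epsilon$, then

$$\psi\ge\min_\pm\psi(r_\delta,(1\pm\epsilon)\sigma_0)>\psi_0.$$

Together with (5) and (6), these bounds prove (a).

Throughout $\Theta_n$ we have $\psi\ge\log r_\delta+1/q$, and this lower bound tends to $\psi_0$ as $\delta\downarrow0$. With (5) and (6), this proves (b). It also shows that the expression in (5) converges to $-\psi_0$. Under the hypothesis of (c), the proof of (5) applies to the integral over $B$, which gives (c). □

**A.3. Proof of Lemma 1.** Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $0\le b\le1$. Given $\mathcal I$, let $z_I$ be the lower corner of $I$, and put

$$h(x)=\sum_{I\in\mathcal I}\ell_I^\alpha\,b\big((x-z_I)/\ell_I\big).$$

Each summand has $C^\alpha$ norm at most a constant. At any pair of points, at most two summands or their derivatives are nonzero, so $\|h\|_{C^\alpha}\le C$. Also $0\le h\le\omega_{\mathcal I}$ and $\|h\|_p=\|b\|_p\|\omega_{\mathcal I}\|_p$. This proves the lower bound, using only smooth functions.

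For the upper bound, let $\|h\|_{C^\alpha}=1$. At a point $x$ with $h(x)\ne0$, define

$$r_x=\max_{|k|\le m}|\partial^kh(x)|^{1/(\alpha-|k|)}.$$

Then $0<r_x\le1$ and $|h(x)|\le r_x^\alpha$. Choose a diagonal matrix $S$ of signs such that $x+r_xSz\in T$ for all $z\in[0,1/2]^d$. The function $g(z)=r_x^{-\alpha}h(x+r_xSz)$ satisfies

$$\max_{|k|\le m}|\partial^kg(0)|=1,$$

and its derivatives of order $m$ have $\beta$-Hölder constant at most one.

By the Arzelà–Ascoli theorem, the functions with these two properties form a compact subset of the space of $m$ times continuously differentiable functions on $[0,1/2]^d$. This set does not contain zero. So $\|g\|_\infty\ge2c_0$ for a constant $c_0>0$ depending only on $\alpha,d$. By equicontinuity, $|g|\ge c_0$ on some cube of side $c_1$, where $c_1>0$ also depends only on $\alpha,d$. We may assume that $c_1^\alpha\le c_0$.

Mapping back gives a cube $I_x$ of side $c_1r_x$ on which $|h|\ge\ell_{I_x}^\alpha$. All its points are within $r_x/2$ of $x$ in the maximum norm.

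Vitali's covering lemma supplies a countable disjoint subfamily $\mathcal I$ such that every $I_x$ meets some $I\in\mathcal I$ with $\ell_I\ge\ell_{I_x}/2$. For this $I$ we have $|h(x)|\le(2\ell_I/c_1)^\alpha$. Moreover, $x$ lies in the closed concentric dilate $I^*$ of side $(1+2/c_1)\ell_I$. Therefore, everywhere on $T$,

$$\omega_{\mathcal I}\le|h|\le C\sup_{I\in\mathcal I}\ell_I^\alpha1_{I^*}.$$

Applying the definition of $\Delta_n$ to finite subfamilies and passing to the limit gives

$$\|h\|_p\le C\|\omega_{\mathcal I}\|_p\le C\Delta_n(|h|_n+n^{-\kappa}).\qquad\square$$

**A.4. Sieves.** Let $B_\alpha$ be the closed unit ball of $C^\alpha$, which is compact in $C(T)$. Write dist for distance in the supremum norm.

LEMMA 2. *Assume either P($\alpha$) with $\kappa=1/2$, or H($\alpha,s$) with $\kappa=1/2+1/s$ and $\alpha>\kappa d$. Then $\Pi_n=\Pi$ satisfies (A2). For every $\delta>0$ there is also a $c>0$ such that, for large $n$,*

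$$\Pi\{\mathrm{dist}(\eta-\mu,\delta n^\kappa B_\alpha)>\delta\}\le e^{-cn}.\tag{8}$$

PROOF. *Gaussian priors.* Let $\mathbb H_1$ be the unit ball of $\mathbb H$, and put $\pi_t=\Pi(\|\eta-\mu\|_\infty\le t)$, which is positive for $t>0$. We use the inequality of Borell (1975) and the Cameron–Martin bound, in the following forms (van der Vaart and van Zanten, 2008b, Section 5):

$$\Pi\{\mathrm{dist}(\eta-\mu,r\mathbb H_1)\le t\}\ge\Phi(\Phi^{-1}(\pi_t)+r),$$

$$\Pi(\|\eta-\mu-h\|_\infty\le t)\ge e^{-\|h\|_{\mathbb H}^2/2}\pi_t.$$

Here $\Phi$ is the standard normal distribution function. The first inequality bounds the complementary probability by $e^{-r^2/4}$ for large $r$. Taking $r$ to be a small multiple of $\sqrt n$ proves (8).

For (A2), take $r=2\sqrt{Mn}$ and $\Theta_n=\{\mathrm{dist}(\eta-\mu,r\mathbb H_1)\le\delta/2\}$. Let $h_1,\dots,h_J$ be a maximal subset of $r\mathbb H_1$ with mutual distances greater than $\delta/2$. We use the packing argument of Kuelbs and Li (1993). For any $\lambda>0$, the closed balls with centers $\mu+\lambda h_j$ and radius $\lambda\delta/4$ are disjoint. The second inequality gives

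$$\log J\le2\lambda^2Mn-\log\pi_{\lambda\delta/4}.$$

Since $\lambda$ is arbitrary, $\log J=o(n)$. Take $\mathcal G_n=\{\mu+h_j:j\le J\}$.

*Hierarchical priors.* Choose $\alpha'\in(m,\alpha)$ with $\kappa\alpha'/\alpha>1/s$. Condition on $\vartheta$, and expand $X=\eta-\mu$ as $\sum\xi_jh_j$ in an orthonormal basis of $\mathbb H_\vartheta$. By duality, for $|k|\le m$,

$$\sum_j|\partial^kh_j(x)|^2\le N(\vartheta)^2,\qquad\sum_j|\partial^kh_j(x)-\partial^kh_j(x')|^2\le CN(\vartheta)^2|x-x'|^{2\beta}.$$

Kolmogorov's continuity theorem for the partial sums, followed by Fatou's lemma, gives $\mathrm E(\|X\|_{C^{\alpha'}}\mid\vartheta)\le CN(\vartheta)$.

For $0<t\le1$, consider the seminorm

$$K_t(w)=\inf_{h\in C^\alpha}\{\|w-h\|_\infty+t\|h\|_{C^\alpha}\}.$$

Extend $w\in C^{\alpha'}$ beyond $T$ and convolve it at scale $\ell\le1$ with a smooth kernel whose moments of orders $1,\dots,m$ vanish. The result $h$ satisfies the standard bounds

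$$\|w-h\|_\infty\le C\ell^{\alpha'}\|w\|_{C^{\alpha'}},\qquad\|h\|_{C^\alpha}\le C\ell^{\alpha'-\alpha}\|w\|_{C^{\alpha'}}.$$

With $\ell=t^{1/\alpha}$, we obtain $\mathrm E\{K_t(X)\mid\vartheta\}\le CN(\vartheta)t^{\alpha'/\alpha}$. In addition, $K_t$ is $tN(\vartheta)$-Lipschitz along $\mathbb H_\vartheta$.

Fix $r,L,\delta>0$ and take $t=\delta/(rn^\kappa)$. On $\{N(\vartheta)\le Ln^{1/s}\}$, the conditional mean tends to zero uniformly. Gaussian concentration then bounds $\Pr\{K_t(X)\ge\delta\mid\vartheta\}$ by $\exp\{-r^2n/(8L^2)\}$ for large $n$. Hence

$$\Pi\{\mathrm{dist}(\eta-\mu,rn^\kappa B_\alpha)>\delta\}\le\Pr\{N(\vartheta)>Ln^{1/s}\}+e^{-r^2n/(8L^2)}.$$

Taking $r=\delta$ and $L$ large proves (8). Taking first $L$ and then $r$ large makes the bound at most $e^{-Mn}$. The logarithm of the $\delta$-covering number of $rn^\kappa B_\alpha$ in the supremum norm is $O(n^{\kappa d/\alpha})=o(n)$, by van der Vaart and Wellner (1996, Theorem 2.7.1). This proves (A2) with $2\delta$ in place of $\delta$. □

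**A.5. Proofs of the positive results.**

PROPOSITION 1. *Assume the hypotheses of Lemma 2, a predictable design, and that $\eta_0$ is in the support of $\Pi$. Let $\|\cdot\|$ be a seminorm with $\|\cdot\|\le\|\cdot\|_\infty$. Exponential consistency in this seminorm holds almost surely on the event that, for some $\Lambda<\infty$ and all large $n$,*

$$\|h\|\le\Lambda(|h|_n+n^{-\kappa}\|h\|_{C^\alpha})\quad\text{for all }h\in C^\alpha.$$

PROOF. The support condition gives (A1), and Lemma 2 gives (A2). Fix $\delta>0$ and choose a polynomial $h_0$ with $\|\mu+h_0-\eta_0\|_\infty\le\delta$. By Theorem 1(a), (b) and inequality (8), outside negligible sets we have

$$|\eta-\eta_0|_n<\delta,\qquad|\sigma/\sigma_0-1|<\delta,\qquad\|\eta-\mu-h\|_\infty\le\delta$$

for some $h$ with $\|h\|_{C^\alpha}\le\delta n^\kappa$. Then $|h-h_0|_n\le3\delta$, and $\|h-h_0\|_{C^\alpha}\le2\delta n^\kappa$ for large $n$. It follows that $\|\eta-\eta_0\|\le(2+5\Lambda)\delta$. Let $\delta$ run through a sequence tending to zero. □

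Lemma 1 and Proposition 1 prove that (i) implies (ii) in Theorem 2, including the assertion for predictable designs. They also prove Theorem 4(a).

For Corollary 1, represent the covariates as $F^{-1}(U_i)$, where $F^{-1}$ is the quantile function of $Q$ and the $U_i$ are independent uniform variables. Divide $(0,1)$ into $k=\lceil\sqrt n\rceil$ equal intervals. By the binomial Chernoff bound and the Borel–Cantelli lemma, almost surely each interval eventually contains at least $n/(2k)$ of $U_1,\dots,U_n$.

Since $F^{-1}$ is monotone, the oscillations of $h\circ F^{-1}$ over these intervals sum to at most the Lipschitz constant of $h$. Hence

$$\int|h|\,dQ\le2\int|h|\,dQ_n+\mathrm{Lip}(h)/k.$$

Proposition 1 now applies with $\alpha=1$ and $\kappa=1/2$. □

**A.6. Proofs of Theorems 3 and 4(b).** We treat both together, taking $A\equiv1$ and $\kappa=1/2$ for Theorem 3. Write $\eta_u=\mu+AX_u$, and let $\Pi_u$ be its law.

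Pass to a subsequence of sample sizes along which $\Delta_n\to\infty$ and $Q_n$ converges weakly to some $Q$. Let $Z$ be the support of $Q$, which is infinite. By hypothesis, $f=\eta_0-\mu$ does not vanish identically on $Z$. Define

$$\chi_k(\eta)=\min\{1,(k+1-\|\eta-\eta_0\|_p)_+\},\qquad\rho_{n,k}(u)=\mathrm E\int\chi_k\,d\Pi_u(\cdot\mid\mathcal D_n),$$

$$O_k=\bigcup_{n\ge k}\{u\in\mathcal U_\alpha:\rho_{n,k}(u)<2^{-k}\}.$$

We show that each $O_k$ is open and dense.

*Step 1: openness.* Dudley's entropy bound gives $\mathrm E\|X_u\|_\infty\le C\|u\|_{C^\alpha}$. If $u^j\to u$, then $\eta_{u^j}\to\eta_u$ in probability in $C(T)$, when the same $A$ and $\xi_i$ are used.

Fix $n$. For each $\sigma$, the likelihood is bounded and continuous in $\eta$. Therefore

$$\mathrm E|L_n(\eta_{u^j},\sigma)-L_n(\eta_u,\sigma)|\to0,$$

where the expectation is over the data and the independent prior variables. By (1), this expression is at most $2K^n$, so the convergence survives integration against $\nu$.

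Since $\chi_k$ is bounded and continuous, both the numerator and the denominator of its posterior mean converge in probability. The limiting denominator is positive, and the ratio lies in $[0,1]$. Thus $\rho_{n,k}$ is continuous and $O_k$ is open.

*Step 2: a function that fits on the design but is large in $L^p$.* Take the smooth functions given by the lower bound in Lemma 1. Normalize them so that $|h|_n+n^{-\kappa}\|h\|_{C^\alpha}=\Delta_n^{-1/2}$. We obtain $h_n\in C^\infty$ with

$$\|h_n\|_p\to\infty,\qquad|h_n|_n\to0,\qquad\|h_n\|_{C^\alpha}=o(n^\kappa).$$

Choose polynomials $f_n\to f$ uniformly, slowly enough that $\|f_n\|_{C^\alpha}=o(n^\kappa)$. Then $\varphi_n=f_n+h_n$ satisfies

$$|\varphi_n-f|_n\to0,\qquad\|\varphi_n\|_p\to\infty,\qquad\|\varphi_n\|_{C^\alpha}\le\gamma_nn^\kappa,\tag{9}$$

where $\gamma_n\to0$. We may assume that $\gamma_n\ge1/\log n$. Put $a_n=\gamma_n^{-2/3}n^{-\kappa}$, so that $\|a_n\varphi_n\|_{C^\alpha}\to0$.

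*Step 3: perturbing a prior.* Consider maps $u=(u_1,\dots,u_J,0,\dots)$ with smooth coordinates such that $f,u_1,\dots,u_J$ are linearly independent on $Z$. These maps are dense in $\mathcal U_\alpha$. Indeed, the polynomials restricted to $Z$ span an infinite-dimensional space, so independence can be arranged by perturbing one coordinate at a time.

Fix such a map, and put

$$u^{(n)}=(u_1,\dots,u_J,a_n\varphi_n,0,\dots).$$

Then $u^{(n)}\to u$. Under $\Pi_n=\Pi_{u^{(n)}}$ we have $\eta=\mu+v+\theta\varphi_n$, where

$$v=A\sum_{j\le J}\xi_ju_j,\qquad\theta=Aa_n\xi_{J+1}.$$

We check the hypotheses of Theorem 1. For (A2), take $\Theta_n=\mu+\mathrm{span}(u_1,\dots,u_J,\varphi_n)$. In a seminormed space of dimension at most $J+1$, a set of diameter at most $8\sigma_0$ has a $\delta$-net whose size is bounded independently of $n$.

For (A1), it is enough by (9) to show that, for each $\delta\in(0,1)$,

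$$\Pr(\|v\|_\infty<\delta,\ |\theta-1|<\delta)\ge e^{-o(n)}.$$

Given $A$ with $Aa_n\le1$, this probability is at least

$$c(1+A)^{-J}\exp\{-2(Aa_n)^{-2}\}.\tag{10}$$

If $A\equiv1$, then $a_n\to0$ and $a_n^{-2}=\gamma_n^{4/3}n=o(n)$, as required.

In the hierarchical case, restrict $A$ to $[b_n,b_n+1]$, where $b_n=\gamma_n^{1/3}n^{1/s}\to\infty$. This event has probability at least $\exp\{-C(b_n+1)^s\}=e^{-o(n)}$. On it, $Aa_n\to0$ and $(Aa_n)^{-2}\le\gamma_n^{2/3}n$. So (10) is again $e^{-o(n)}$, and (A1) holds.

*Step 4: density.* The $L^q(Q)$ seminorm is a norm on the span of $f,u_1,\dots,u_J$. The seminorms $|\cdot|_n$ converge to it uniformly on the unit sphere of this finite-dimensional space. Hence there is a $c>0$ such that, for large $n$,

$$|v+tf|_n\ge c(\|v\|_p+|t|)$$

for all $v\in\mathrm{span}(u_1,\dots,u_J)$ and all real $t$. Now

$$\eta-\eta_0=v+(\theta-1)f+\theta(\varphi_n-f).$$

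By (9), for large $n$ the inequality $|\eta-\eta_0|_n<c/4$ implies $\|v\|_p+|\theta-1|\le1/2$. It therefore implies

$$\|\eta-\eta_0\|_p\ge\tfrac12\|\varphi_n\|_p-\tfrac12-\|f\|_p,$$

and the right side tends to infinity. By Theorem 1(a), the posterior probability of $\{|\eta-\eta_0|_n<c/4\}$ tends to one almost surely. Thus $\rho_{n,k}(u^{(n)})\to0$, and $u^{(n)}\in O_k$ for large $n$. This proves density.

*Step 5: the generic prior.* Let $P$ be a polynomial with rational coefficients and let $j\ge1$. The set of $u$ whose coordinates have a finite linear combination at distance less than $1/j$ from $P$ is open. It is also dense, because a small multiple of $P$ can be appended to a map with finitely many nonzero coordinates.

By Baire's theorem, the intersection of these sets with all the $O_k$ is a dense $G_\delta$. For $u$ in this intersection, the reproducing kernel Hilbert space of $X_u$ is dense in $C(T)$, so $\Pi_u$ has full support. Choose $n_k\ge k$ with $\rho_{n_k,k}(u)<2^{-k}$. Then

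$$\mathrm E\sum_k\Pi_u(\|\eta-\eta_0\|_p\le k\mid\mathcal D_{n_k})<\infty,$$

which proves (3). □

**A.7. Completion of the proof of Theorem 2.** Section A.5 shows that (i) implies (ii). The implications from (ii) to (iii) and from (iii) to (iv) are immediate. For a nondegenerate design, Theorem 3 with $\mu=0$ and $\eta_0\equiv1$ shows that (iv) implies (i).

It remains to show that (ii) fails for every degenerate design. Suppose that $Q_n$ converges along a subsequence to a measure with finite support $Z$. Take a prior with full support that satisfies P($\alpha$), such as one from Step 5, and take any $\eta_0\in C(T)$. Choose $b\in C(T)$ that vanishes on $Z$ and has $\|b\|_p=2$. Then $|b|_n\to0$ along the subsequence.

Put $B=\{\|\eta-\eta_0\|_p>1\}$. For $0<\delta<1$, the supremum norm ball of radius $\delta/2$ around $\eta_0+b$ has positive prior mass. Along the subsequence, it is eventually contained in $B\cap\{|\eta-\eta_0|_n<\delta\}$. Lemma 2 and Theorem 1(c) give $n^{-1}\log\Pi(B\mid\mathcal D_n)\to0$ along that subsequence, so the posterior is not exponentially consistent. □
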